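# The Redundancy Cost of Keeping Binarized Context-tree Weighting Close to the Frequency Estimate

Claude

*Autonomous unpublished manuscript*

***Abstract*—After $n$ symbols of $k>1$ bits each, the binarized context-tree weighting ($\overline{\text{CTW}}$) estimate can differ from the frequency estimate by $\Theta\big(\sqrt{2^k\log n/n}\big)$ in $L_1$. We ask how much of this deviation is forced on any code that compresses as well as $\overline{\text{CTW}}$. For fixed $k$ and sufficiently large non-decreasing $c_n$, we show that keeping the deviation below $c_n/\sqrt n$ on every sequence costs an excess redundancy of order $\sum_{i\le n}e^{-c_i^2/2}/(ic_i)$, up to an additive $O(\log c_n)$. In particular, the best deviation attainable with bounded excess redundancy is**
$$\sqrt{\frac{2\log\log n+(1+o(1))\log\log\log n}{n}}$$
**for every $k>1$. The upper bound comes from a perturbation of the prior that applies to any Bayesian mixture. The lower bound holds for all sequential codes.**

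## I. Introduction

Context-tree weighting (CTW) [1] compresses a binary sequence by averaging Krichevsky-Trofimov (KT) estimates [2] over context trees. Larger alphabets can be handled by splitting each symbol into $k$ bits [3]. Veness et al. [4] used the predictions of such compressors as estimates of a stationary distribution in reinforcement learning. Motivated by this use, Vellambi and Hutter [5] analyzed the binarized estimator $\overline{\text{CTW}}$, in which the context of a bit consists of the earlier bits of the same symbol. It has two properties of interest here:

- its redundancy on any tree source grows with the number of parameters of that source, which can be as small as $k$ instead of $2^k-1$; and
- its worst-case $L_1$-distance from the frequency estimate is $\Theta\big(\sqrt{2^k\log n/n}\big)$ for $k>1$ [5, Thms. 1 and 2].

The second property concerns individual sequences. It therefore transfers the accuracy of the frequency estimate to the compressor without any mixing assumption on the source.

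The two properties compete. A code that exploits structure must treat small departures from that structure as noise, whereas the frequency estimate follows all of them. This suggests a question: *how close to the frequency estimate can a code stay, on every sequence, if it must compress every sequence as well as $\overline{\text{CTW}}$ does?*

We know of no earlier treatment of this question, but several lines of work are related. Diaconis and Freedman [6] showed that multinomial posteriors concentrate near the empirical frequencies for all sequences. Efron and Morris [7] studied the Bayes risk of estimators constrained to stay near the maximum-likelihood estimate at a single sample size. In model selection, Yang [8] showed that consistency excludes the minimax rate. For two nested exponential families, van der Pas and Grünwald [9] showed that the consistent switch criterion has squared-error risk $O(\log\log n/n)$. This is an expected risk under i.i.d. sampling with the parameter away from the boundary, and it does not bound the deviation on individual sequences. Finally, priors that charge all scales around a null hypothesis go back to the work of Robbins [10]. Agrawal and Ramdas [11] recently used one to combine $O(\log n)$ regret on all paths with $O(\log\log n)$ regret on typical paths. Their bounds concern cumulative regret, not individual predictions.

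For a non-decreasing sequence $c_n\ge1$, let
$$h(c):=\frac{e^{-c^2/2}}{c},\qquad I_n:=\sum_{i=1}^n\frac{h(c_i)}{i}.\tag{1}$$
Our results are as follows.

- Every Bayesian mixture of i.i.d. sources can be modified to stay within $c_n/\sqrt n$ of the frequency estimate at an excess redundancy of $O(I_n+1)$, provided $c_1$ exceeds a constant depending on the alphabet. For $\overline{\text{CTW}}$, every code with this property pays $\Omega(I_n)-O(\log 2c_n)$.
- At an arbitrarily small fixed cost, the deviation $\sqrt{2^k\log n/n}$ of [5] can be reduced to $O\big(\sqrt{(2^k+\log\log n)/n}\big)$, uniformly in $k$ and $n\ge3$. Both terms are necessary.
- For fixed $k>1$ and bounded cost, the optimal value of $c_n^2$ is $2\log\log n+(1+o(1))\log\log\log n$.

Section II fixes notation, and Section III constructs the modified estimator. Section IV develops the tools for the two bounds, and Section V states and proves the results.

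## II. Notation and Definitions

Let $\mathcal Z$ be an alphabet of size $m\ge2$. For $\overline{\text{CTW}}$, $\mathcal Z=\{0,1\}^k$ and $m=2^k$. Distributions on $\mathcal Z$ are viewed as vectors. For a distribution $P$ and $x\in\mathcal Z^n$, we write $P(x):=\prod_iP(x_i)$, and $\hat P_x$ denotes the frequency estimate. All logarithms are natural.

A *code* is a probability measure $Q$ on $\mathcal Z^{\mathbb N}$. We write $Q(x)$ for the probability of the prefix $x$. The *estimate* of the code is the conditional distribution $Q(\cdot|x)$ of the next symbol.

*Definition 1:* The *deviation* of a code $Q$ and its *excess redundancy* over a code $M$ are
$$\Delta_n(Q):=\max_{x\in\mathcal Z^n:\,Q(x)>0}\big\|Q(\cdot|x)-\hat P_x\big\|_1,\qquad \rho_n(Q|M):=\max_{x\in\mathcal Z^n:\,M(x)>0}\log\frac{M(x)}{Q(x)}.$$

The excess redundancy is non-negative and non-decreasing in $n$. Every redundancy bound for $M$ holds for $Q$ once $\rho_n(Q|M)$ is added to it.

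*Definition 2:* A code $M$ is a *mixture* if $M(x)=\mathbb E\,\mathbf P(x)$ for a random distribution $\mathbf P$ on $\mathcal Z$. Its estimate is the posterior mean $\mathbb E[\mathbf P(x)\,\mathbf P]/M(x)$.

*Example 1:* For each $\ell\le k$ independently, draw a context tree of depth at most $\ell-1$ with the CTW weights, and give its leaves independent $\mathrm{Beta}(\frac12,\frac12)$ parameters. Let $\mathbf P$ generate bit $\ell$ from the earlier bits using this tree, and denote the resulting mixture by $W$. The posterior factorizes over $\ell$, so $W(\cdot|x)$ is the $\overline{\text{CTW}}$ estimate of [5, Eq. (7)]. For each $\ell\ge2$, the tree consisting of the root alone has weight $\frac12$. ■

*Definition 3:* The *tilt* of $P$ by $\theta\in\mathbb R^{\mathcal Z}$ is the distribution $P^\theta(z)\propto P(z)e^{\theta(z)}$.

Tilts compose, i.e., $(P^\theta)^{\theta'}=P^{\theta+\theta'}$. Hoeffding's lemma [12] gives $\log\sum_zP(z)e^{\theta(z)}\le\langle\theta,P\rangle+\frac12\|\theta\|_\infty^2$. Hence, for $x\in\mathcal Z^n$,
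$$P^\theta(x)\ge P(x)\exp\Big\{n\langle\theta,\hat P_x-P\rangle-\frac n2\|\theta\|_\infty^2\Big\}.\tag{2}$$

## III. Perturbed Context-tree Weighting Estimator

We tilt the prior by a sum of independent random vectors, one for each dyadic range of sample sizes. Each vector is zero with high probability.

*Definition 4:* For $N\ge1$ and $c\ge10\sqrt m$, an *$(N,c)$-perturbation* is the random vector
$$V:=\xi\,(T\sigma+\zeta L),$$
where the following variables are independent:

- $\xi$ is Bernoulli with parameter $w:=2^{m+2}h(c)$, and $\zeta$ is Bernoulli with parameter $\frac12$;
- $\sigma$ is uniform on $\{-1,1\}^{\mathcal Z}$, and $T$ is uniform on $[0,c/\sqrt N]$; and
- $L$ has density $f(\theta)\propto\exp\{-\sqrt{mN}\,\|\theta\|_\infty\}$ on $\mathbb R^{\mathcal Z}$.

The norm $\|L\|_\infty$ has a Gamma distribution with shape $m$ and rate $\sqrt{mN}$, so $\mathbb E\|L\|_\infty^2=(m+1)/N$. Since $m\le c^2/100$ and $c>14$, we have $c^2w\le4ce^{-0.49c^2}\le\frac1{64}$. Therefore,
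$$\mathbb EV=0,\qquad \mathbb E\|V\|_\infty^2\le\frac{4c^2w}{N}\le\frac1{16N}.\tag{3}$$

Let $M(x)=\mathbb E\,\mathbf P(x)$ be a mixture, and let $c_n\ge10\sqrt m$ be non-decreasing. For $j\ge0$, let $V_j$ be a $(2^j,c_{2^j})$-perturbation, with $\mathbf P,V_0,V_1,\ldots$ independent. The *perturbed mixture* is
$$\widetilde M(x):=\mathbb E\,\mathbf P^{\Theta}(x),\qquad\Theta:=\sum_{j\ge0}V_j.\tag{4}$$
The series converges almost surely by (3). The perturbed $\overline{\text{CTW}}$ estimate is $\widetilde W(\cdot|x)$.

Because the perturbations are added, we can condition on all of them except the one that matches the sample size. It then suffices to analyze one perturbation of one distribution. Note that (4) involves a $2^k$-dimensional integral. We determine what is achievable, and do not provide a recursion as fast as that of CTW.

## IV. Comparing Contributions to the Estimate and to the Redundancy

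### A. Contributions of the tilts

Fix $N\le n<2N$, a string $x\in\mathcal Z^n$, and a distribution $P$. For a random vector $U$, let
$$A_P(U):=\mathbb E\,P^U(x),\qquad B_P(U):=\sqrt n\,\big\|\mathbb E\big[P^U(x)(P^U-\hat P_x)\big]\big\|_1.$$
The ratio $B_P(U)/A_P(U)$ is $\sqrt n$ times the deviation at $x$ of the mixture of the tilts $P^U$. As functions of the law of $U$, $A_P$ is linear and $B_P$ is convex. Both vanish if $P(x)=0$.

Let $d:=\sqrt n\,\|\hat P_x-P\|_1$, and choose $s\in\{-1,1\}^{\mathcal Z}$ with $\langle s,\hat P_x-P\rangle=d/\sqrt n$. We treat $L$, $\zeta L$ and $V$ in turn. The first stage uses an integration by parts familiar from Diaconis and Ylvisaker [13]. It is a multinomial version of the bounded influence of Laplace priors [14].

*Lemma 1:* $B_P(L)\le\sqrt m\,A_P(L)$ and $A_P(L)\ge P(x)\,e^{\sqrt m(d-5\sqrt m)}$.

*Proof:* We have $\nabla_\theta P^\theta(x)=nP^\theta(x)(\hat P_x-P^\theta)$. The density $f$ is Lipschitz, decays exponentially, and satisfies $\|\nabla f\|_1=\sqrt{mN}f$ almost everywhere. Integration by parts gives
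$$n\,\mathbb E\big[P^L(x)(P^L-\hat P_x)\big]=\int P^\theta(x)\nabla f(\theta)\,d\theta.$$
The right side has $L_1$-norm at most $\sqrt{mN}A_P(L)$, which proves the first claim.

Next, let $t:=\sqrt{m/n}$. Since $f(\theta+ts)\ge e^{-m}f(\theta)$, we have $A_P(L)\ge e^{-m}A_P(L+ts)$. Moreover, $\mathbb EL=0$ and
$$\frac n2\,\mathbb E\|L+ts\|_\infty^2\le nt^2+n\,\mathbb E\|L\|^2_\infty\le m+2(m+1)\le4m.$$
By (2) and Jensen's inequality, $A_P(L+ts)\ge P(x)e^{\sqrt m\,d-4m}$. ∎

*Lemma 2:* $B_P(\zeta L)\le5\sqrt m\,A_P(\zeta L)$ and $A_P(\zeta L)\ge\frac12P(x)$.

*Proof:* The second claim follows by restricting to $\zeta=0$. For the first, let $y:=d-5\sqrt m$. Convexity and Lemma 1 give
$$2\big(B_P(\zeta L)-5\sqrt mA_P(\zeta L)\big)\le yP(x)-4\sqrt m\,A_P(L)\le P(x)\big(y-4\sqrt m\,e^{\sqrt m\,y}\big)\le0.\quad∎$$

*Lemma 3:* If $V$ is an $(N,c)$-perturbation, then $B_P(V)\le c\,A_P(V)$.

*Proof:* Condition on $(T,\sigma)$ and apply Lemma 2 to $P^{T\sigma}$. Since $5\sqrt m\le c/2$,
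$$B_P(T\sigma+\zeta L)-cA_P(T\sigma+\zeta L)\le-\frac c4A_P(T\sigma).$$
Averaging over $\xi$ yields
$$B_P(V)-cA_P(V)\le(1-w)(d-c)P(x)-\frac{wc}4A_P(T\sigma).\tag{5}$$
This settles the case $d\le c$, so let $d>c$. With probability at least $2^{-m}/(\sqrt2c)$, we have $\sigma=s$ and $u:=\sqrt n\,T\in[c-1,c]$. On this event, the exponent in (2) for $\theta=T\sigma$ is
$$ud-\frac{u^2}2=\frac{c^2-(c-u)^2}2+u(d-c)\ge\frac{c^2-1}2+(c-1)(d-c).$$
Using $e^y\ge ey$ and $wc/4=2^me^{-c^2/2}$, we obtain
$$\frac{wc}4A_P(T\sigma)\ge\sqrt{\frac e2}\;\frac{c-1}c\,(d-c)P(x)\ge(d-c)P(x),$$
because $c>14$. Hence the right side of (5) is non-positive. ∎

### B. Contributions of forced symbols

For the lower bound, we generate pairs of bits that behave as if independent, except that their empirical covariance is pushed back whenever it reaches a boundary. A code that follows the frequencies loses a little at each push. The idea of penalizing a constrained strategy by adding a drift comes from the duality theory of constrained hedging [15].

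Write the symbols as $(a_i,b_i)\in\{-1,1\}^2$, and let $K$ be the product of two KT codes, one for each coordinate. Under $K$, given $n$ symbols, the next two bits are independent with means
$$\alpha_n:=\frac{\sum_{i\le n}a_i}{n+1},\qquad\beta_n:=\frac{\sum_{i\le n}b_i}{n+1}.$$
Let $S_n:=\sum_{i\le n}a_ib_i-(n+1)\alpha_n\beta_n$. Direct expansion gives
$$D_n:=S_{n+1}-S_n=\frac{n+1}{n+2}(a_{n+1}-\alpha_n)(b_{n+1}-\beta_n).\tag{6}$$

Fix a non-decreasing sequence $c_n\ge1$ and a horizon $H$. Let $n_0\ge C_0c_H^4$ be a multiple of 4, where $C_0$ is a sufficiently large absolute constant. Set $N_j:=n_0^{4^j}$, suppose that $N_1\le H$, and let $J$ be the largest index with $N_J\le H$. For $1\le j\le J$, *epoch* $j$ consists of the steps $N_{j-1}\le n<N_j$, and has levels
$$\kappa_j:=c_{N_j},\qquad g_j:=\kappa_j+1/\kappa_j.$$
Note that $2\le g_1\le g_2\le\cdots$.

Start from any *balanced* string of length $n_0$, i.e., one containing each of the four symbols equally often. Then $S_{n_0}=\alpha_{n_0}=\beta_{n_0}=0$. Let $\tau$ be the first $n\ge n_0$ with $\max(|\alpha_n|,|\beta_n|)>n_0^{-1/4}$. The current string $x$ of length $n$ is extended as follows.

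- If $n<\tau$, $n$ lies in an epoch $j$, and $|S_n|\ge g_j\sqrt n$, then step $n$ is *forced*. The next symbol is drawn from $K(\cdot|x)$ conditioned on $F:=\{(a,b):ab=-\operatorname{sgn}S_n\}$.
- Otherwise the step is *free*, and the next symbol is drawn from $K(\cdot|x)$.

Let $r_n$ be the probability that step $n$ is forced.

*Lemma 4:* There is an absolute constant $\eta_0>0$ with the following property. If $N=N_{j-1}$ and $\kappa=\kappa_j$ satisfy $\kappa^2\le\frac14\log N$, then
$$\sum_{N\le n<N^4}\frac{r_n}{\sqrt n}\ge\eta_0\,e^{-\kappa^2/2}\log N.$$

*Proof:* We first show that $\alpha_n$ and $\beta_n$ are likely to remain small. Write $\mathbb E_n$ for expectation given the first $n$ symbols. By (6), a free step has $\mathbb E_nD_n=0$ and $\mathbb E_nD_n^2\le1$. Before $\tau$ we have $\frac12\le|D_n|\le2$. On a forced step, $D_n$ and $S_n$ have opposite signs, so
$$S_{n+1}^2-S_n^2\le4-|S_n|\le1-\sqrt n.$$
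Since $\mathbb ES_n^2\ge0$, it follows that $\sum_{n_0\le i<n}r_i\sqrt i\le n$. Summing over dyadic blocks gives $\sum_{i\ge t}r_i/i\le7/\sqrt t$ for all $t\ge n_0$.

Now $\alpha_{n+1}-\alpha_n=(a_{n+1}-\alpha_n)/(n+2)$. The increments on free steps from time $t$ onward form a martingale of total variance at most $1/t$. Those on forced steps have expected absolute sum at most $14/\sqrt t$. Doob's inequality gives $\mathbb E\sup_{n\ge t}|\alpha_n-\alpha_t|\le16/\sqrt t$, and the same holds for $\beta$. By Markov's inequality, the probability that either ever moves more than $\frac12n_0^{-1/4}$ from its value at time $t$ is at most $64t^{-1/4}$.

Let $G$ be the event that $|\alpha_n|,|\beta_n|\le\frac12n_0^{-1/4}$ for all $n_0\le n\le N$. Taking $t=n_0$ and $t=N$, we get
$$\Pr(G)\ge0.9,\qquad\Pr(G,\ \tau<\infty)\le64N^{-1/4}.\tag{7}$$

We next construct a process that can decrease in expectation only on forced steps. Let $v:=1-5n_0^{-1/2}$ and $g:=g_j$. On a free step before $\tau$, (6) gives $\mathbb E_nD_n^2\ge1-3n_0^{-1/2}$. For $|\lambda|\le n_0^{-1/2}$, the inequality $e^y\ge1+y+y^2/2+y^3/6$ then yields
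$$\mathbb E_ne^{\lambda D_n}\ge1+\frac{\lambda^2}2\big(1-4n_0^{-1/2}\big)\ge e^{v\lambda^2/2}.\tag{8}$$
Since $g^2\le\kappa^2+3$ and $n_0\ge C_0\kappa^4$, we also have
$$\frac{g^2}{2v}\le\frac{\kappa^2}2+2.\tag{9}$$

For $\lambda\in[N^{-1},N^{-1/2}]$, let $X_n:=\cosh(\lambda S_n)e^{-v\lambda^2n/2}$. By (8), $\mathbb E_nX_{n+1}\ge X_n$ on free steps before $\tau$. On forced steps, $X_{n+1}\ge(1-3\lambda)X_n$.

Let $\tau':=\min(\tau,N^4)$. The boundary is non-decreasing and forced steps reduce $|S_n|$, so $|S_n|\le g\sqrt n+2$ for $N\le n\le\tau'$. For these $n$, (9) gives
$$X_n\le\phi_n(\lambda):=2e^{\lambda g\sqrt n-v\lambda^2n/2}\le2e^{2+\kappa^2/2}\le15N^{1/8}.$$
Summing the expected increments on $G$, we obtain
$$\mathbb E[X_N;G]-\mathbb E[X_{\tau'};G]\le3\lambda\sum_{N\le n<N^4}r_n\phi_n(\lambda).\tag{10}$$

By (7), the first expectation is at least $0.9e^{-1/2}>0.54$, and the second is at most $960N^{-1/8}+\phi_{N^4}(\lambda)$. The latter is below $0.04$ for large $C_0$, because $\lambda N^2\ge N$ and $g\le\sqrt{\log N}$. Thus the left side of (10) is at least $\frac12$. Dividing by $\lambda$ and integrating over $[N^{-1},N^{-1/2}]$ gives
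$$\frac14\log N\le3\sum_{N\le n<N^4}r_n\int_{\mathbb R}\phi_n(\lambda)\,d\lambda=6\sqrt{\frac{2\pi}v}\;e^{g^2/(2v)}\sum_{N\le n<N^4}\frac{r_n}{\sqrt n}.$$
The claim now follows from (9). ∎

## V. New Results

We begin with the guarantee for the perturbed mixture, and then show that no code does essentially better. Recall $h$ and $I_n$ from (1).

*Theorem 1 (Upper Bound):* Let $M$ be any mixture over an alphabet of size $m$, and let $c_n\ge10\sqrt m$ be non-decreasing. Then, for all $n\ge1$,
$$\Delta_n(\widetilde M)\le\frac{c_n}{\sqrt n},\qquad\rho_n(\widetilde M|M)\le\min\Big\{2^{m+4}I_n+\frac12,\ 2^{m+4}I_\infty\Big\}.$$

*Proof:* Let $2^j\le n<2^{j+1}$ and $x\in\mathcal Z^n$. Condition on $\mathbf P$ and on all perturbations except $V_j$, and apply Lemma 3 to $P=\mathbf P^{\Theta-V_j}$. Averaging gives
$$\sqrt n\,\big\|\mathbb E\big[\mathbf P^\Theta(x)(\mathbf P^\Theta-\hat P_x)\big]\big\|_1\le c_{2^j}\widetilde M(x).$$
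Since $c_{2^j}\le c_n$, this proves the first claim.

As $h(c_i)$ is non-increasing, $\sum_{i=0}^jh(c_{2^i})\le2I_n$. Using $1-w\ge e^{-2w}$ for $w\le\frac12$, we get
$$\Pr(V_0=\cdots=V_j=0)\ge e^{-2^{m+4}I_n}.\tag{11}$$
Letting $n\to\infty$ shows that $\Pr(\Theta=0)\ge e^{-2^{m+4}I_\infty}$, which gives the second term of the minimum.

For the first term, let $\Theta':=\sum_{i>j}V_i$. By (3), $\mathbb E\Theta'=0$ and
$$\big(\mathbb E\|\Theta'\|_\infty^2\big)^{1/2}\le\frac14\sum_{i>j}2^{-i/2}\le n^{-1/2}.$$
By (2) and Jensen's inequality, $\mathbb EP^{\Theta'}(x)\ge e^{-1/2}P(x)$ for every $P$. Together with (11) and independence, this completes the proof. ∎

*Corollary 1:* For every mixture $M$ and $\epsilon\in(0,1]$, there is a mixture $Q$ with $Q(x)\ge e^{-\epsilon}M(x)$ for all $x$, such that for all $n\ge1$,
$$n\Delta_n(Q)^2\le2\log u_n+\log\log u_n+3\log\log\log u_n+100m+2\log\frac1\epsilon,\tag{12}$$
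where $u_n:=16+\log n$.

*Proof:* Let $c_n^2$ be the right side of (12). Since $c_n\ge\sqrt{\log u_n}$,
$$I_\infty\le\epsilon e^{-50m}\sum_{n\ge1}\frac1{n\,u_n\log u_n\,(\log\log u_n)^{3/2}}\le3\epsilon e^{-50m},$$
by comparison with an integral. Hence $2^{m+4}I_\infty\le\epsilon$. ∎

For $M=W$, Corollary 1 replaces the product $2^k\log n$ in the bound of [5] by the sum $2^k+\log\log n$, and lengthens no ideal codeword by more than $\epsilon$ nats. The converse below covers all codes, including those that are not mixtures and those that depend on the order of the symbols.

*Theorem 2 (Lower Bound):* There are absolute constants $\eta,C>0$ such that the following holds. Let $k\ge2$, let $c_n\ge1$ be non-decreasing, and let $Q$ be a code over $\{0,1\}^k$ with $\Delta_n(Q)\le c_n/\sqrt n$ for all $n\ge n_*$, where $n_*\ge1$. Then, for every $H\ge1$,
$$\rho_H(Q|W)\ge\eta I_H-C\log(2n_*c_H).$$

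*Proof:* We may assume that $\rho_H(Q|W)<\infty$. Let $Q'$ and $W'$ be the laws under $Q$ and $W$ of the first two bits of each symbol, recoded as $\pm1$. Each estimate of $Q'$ is an average of marginals of estimates of $Q$, taken over strings with the same two-bit frequencies. Hence $\Delta_n(Q')\le\Delta_n(Q)$. By Example 1, $W'\ge\frac12K$, so
$$\rho_H(Q'|K)\le\rho_H(Q|W)+\log2.$$

Let $n_0$ be the least multiple of 4 that is at least $C_0n_*c_H^4$. If $H<n_0^4$, then $I_H\le1+4\log n_0$, and the claim follows from $\rho_H\ge0$. Otherwise, run the process of Section IV-B, and let
$$\Lambda_n:=\log\frac{K(x_{1:n})}{Q'(x_{1:n})}.$$

We first choose the starting string. There are at least $4^{n_0}/(n_0+1)^3$ balanced strings. The KT probability of $n_0/2$ zeros and $n_0/2$ ones is at least $2^{-n_0}/(2\sqrt{n_0})$ [1]. The balanced strings therefore have total $K$-probability at least $n_0^{-5}$. One of them has $\Lambda_{n_0}\ge-5\log n_0$, and we start from it.

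On a free step, the expected increment of $\Lambda_n$ is a relative entropy, and so is non-negative. On a forced step in epoch $j$, the definition of $S_n$ gives
$$K(F|x)-\hat P_x(F)=\frac{|S_n|+\alpha_n\beta_n\operatorname{sgn}S_n}{2n}\ge\frac{g_j}{2\sqrt n}-\frac1{2n}.$$
The deviation constraint gives $Q'(F|x)\le\hat P_x(F)+\kappa_j/(2\sqrt n)$. By the log-sum inequality and $\sqrt n\ge2\kappa_j$, the expected increment is at least
$$\log\frac{K(F|x)}{Q'(F|x)}\ge K(F|x)-Q'(F|x)\ge\frac1{2\kappa_j\sqrt n}-\frac1{2n}\ge\frac1{4\kappa_j\sqrt n}.\tag{13}$$

Consequently, epoch $j$ increases $\mathbb E\Lambda_n$ by at least
$$\frac{\eta_0}4\Big(h(\kappa_j)-N_{j-1}^{-1/8}\Big)\log N_{j-1}.$$
This follows from Lemma 4 when $\kappa_j^2\le\frac14\log N_{j-1}$, and otherwise the expression is negative. The sum $\sum_jN_{j-1}^{-1/8}\log N_{j-1}$ is bounded by an absolute constant. Hence
$$\rho_H(Q'|K)\ge\mathbb E\Lambda_{N_J}\ge\frac{\eta_0}4\sum_{j=1}^Jh(\kappa_j)\log N_{j-1}-5\log n_0-O(1).$$
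Finally, $H<N_{J+1}$ and $\log(N_{j+1}/N_j)=12\log N_{j-1}$. Since $h(c_i)$ is non-increasing,
$$I_H\le1+4\log n_0+12\sum_{j=1}^Jh(\kappa_j)\log N_{j-1}.$$
The theorem follows with $\eta=\eta_0/48$. ∎

Two consequences follow. The first shows that both leading terms of (12) are exact.

*Corollary 2:* There is an absolute constant $C_1$ such that, for $k\ge2$, every code with $\sup_n\rho_n(Q|W)<\infty$ satisfies
$$n\Delta_n(Q)^2>2\log\log n+\log\log\log n-C_1\quad\text{for infinitely many }n.$$

*Proof:* Otherwise, Theorem 2 applies with $c_n^2$ equal to the right side for all large $n$. Then
$$h(c_n)\sim\frac{e^{C_1/2}}{\sqrt2\,\log n\,\log\log n},\qquad I_n\sim\frac{e^{C_1/2}}{\sqrt2}\log\log\log n,$$
whereas $\log c_n\sim\frac12\log\log\log n$. If $\eta e^{C_1/2}>C$, the excess redundancy is unbounded. ∎

*Corollary 3:* Let $k\ge2$, $m=2^k$ and $c\ge10\sqrt m$. Over all codes with $\Delta_n(Q)\le c/\sqrt n$ for every $n$,
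$$\eta\,\frac{e^{-c^2/2}}c\le\inf_Q\ \limsup_{n\to\infty}\frac{\rho_n(Q|W)}{\log n}\le2^{m+4}\,\frac{e^{-c^2/2}}c.$$

*Proof:* Apply Theorems 1 and 2 with $c_n=c$. ∎

Thus a worst-case deviation of order $n^{-1/2}$ can be obtained by an arbitrarily small increase in the coefficient of $\log n$ in the redundancy, but not with $o(\log n)$ excess redundancy. The next result shows that the term of order $m=2^k$ in (12) is also necessary.

*Theorem 3:* Let $k\ge2$ and $N\ge2^k$. For any code $Q$, with $R:=\rho_{2N}(Q|W)+k\log(2\pi k)$,
$$\max_{N\le n<2N}\sqrt n\,\Delta_n(Q)\ge\sqrt{2^k/28}-k-2\sqrt R.$$

*Proof:* Assume that $R<\infty$. Condition the prior of $W$ on every tree being a single root and every parameter lying within $1/(4k)$ of $\frac12$. This event has probability at least $(2\pi k)^{-k}$, so the resulting mixture $M_0$ satisfies $\rho_{2N}(Q|M_0)\le R$.

Draw $\mathbf P$ from the conditioned prior and the data from $\mathbf P$. By the chain rule and Pinsker's inequality, there is an $n\in[N,2N)$ for which the first $n$ symbols $x$ satisfy
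$$\mathbb E\|Q(\cdot|x)-M_0(\cdot|x)\|_1\le\sqrt{2R/N}\le2\sqrt{R/n}.$$
The estimate $M_0(\cdot|x)$ is a product distribution whose $k$ parameters are posterior means. Each has mean squared error at most that of the corresponding frequency, which is at most $1/(4n)$. Hence $\mathbb E\|M_0(\cdot|x)-\mathbf P\|_1\le k/\sqrt n$.

Every symbol has probability in $[2^{-k-1},\frac12]$. Given $\mathbf P$, its count therefore has variance $u\ge n2^{-k-2}\ge\frac14$, and fourth central moment at most $3u^2+u\le7u^2$. By Hölder's inequality, its mean absolute deviation is at least $\sqrt{u/7}$. Summing over symbols gives $\mathbb E\|\hat P_x-\mathbf P\|_1\ge\sqrt{2^k/(28n)}$. The triangle inequality completes the proof. ∎

### A. Extensions to other mixtures

The term $\log c_H$ in Theorem 2 arises because the biases of the two bits are unknown. It disappears for a fair coin, which yields an exact test for the class of all mixtures.

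*Theorem 4:* Let $c_n\ge10\sqrt m$ be non-decreasing. Every mixture $M$ admits a code $Q$ with $\sup_n\rho_n(Q|M)<\infty$ and $\Delta_n(Q)\le c_n/\sqrt n$ for all $n$ if and only if
$$\sum_{n\ge1}\frac{e^{-c_n^2/2}}{n\,c_n}<\infty.\tag{14}$$

*Proof:* Sufficiency is Theorem 1. For necessity, let $M$ be i.i.d. and uniform on two letters. Map one of them to $y=1$ and all other letters to $y=-1$. As before, this projection increases neither deviation nor excess redundancy.

Repeat Section IV-B and the proof of Theorem 2 with $K$ the fair coin, $S_n=\sum_{i\le n}y_i$, $F=\{-\operatorname{sgn}S_n\}$ and $\tau=\infty$, starting from a string with $S_{n_0}=0$. The dependence of $n_0$ on $c_H$ was needed only in (9) and (13). Now $\mathbb E_ne^{\lambda D_n}=\cosh\lambda$ on free steps, so in Lemma 4 we may take $v=1-1/N$ for $|\lambda|\le N^{-1/2}$. Then (9) follows from $\kappa^2\le\frac14\log N$. In (13), the term $1/(2n)$ is absent. Hence $n_0$ can be an absolute constant, and $\rho_H(Q|M)\ge\eta I_H-O(1)$. ∎

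*Remark 1:* Condition (14) differs from the test that governs the fluctuations of the frequencies. For a fair coin $P$, the Kolmogorov-Erdős test [16] states that almost surely $\|\hat P_{x_{1:n}}-P\|_1\le c_n/\sqrt n$ for all large $n$ if and only if $\sum_nc_ne^{-c_n^2/2}/n<\infty$. This series diverges for $c_n^2=2\log\log n+3\log\log\log n$. The code of Corollary 1 therefore stays, on every sequence, within a band around the frequencies that the true distribution almost surely leaves infinitely often.

The construction also extends to sources with memory. Suppose that a fixed rule maps each past to a context in a finite set $\mathcal U$, and that $M$ is a Bayesian mixture of sources with one distribution $P_u$ for each $u\in\mathcal U$. Ordinary CTW of depth $D$, with a given initial context, has this form with $\mathcal U=\mathcal Z^D$. Let $x^u$ be the subsequence of $x$ emitted in context $u$, and let $n_u$ be its length.

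*Theorem 5:* Let $\epsilon\in(0,1]$, and let $c_n^2$ be the right side of (12) with $\epsilon/|\mathcal U|$ in place of $\epsilon$. There is a code $Q\ge e^{-\epsilon}M$ such that every string $x$ with $Q(x)>0$, current context $u$ and $n_u\ge1$ satisfies
$$\|Q(\cdot|x)-\hat P_{x^u}\|_1\le c_{n_u}/\sqrt{n_u}.$$

*Proof:* Tilt each $P_u$ by an independent copy $\Theta_u$ of $\Theta$. By the proofs of Theorem 1 and Corollary 1, all the copies vanish with probability at least $e^{-\epsilon}$, so $Q\ge e^{-\epsilon}M$.

The likelihood of $x$ is $\prod_{u'}P_{u'}^{\Theta_{u'}}(x^{u'})$. Condition on everything except the $j$th summand of $\Theta_u$, where $2^j\le n_u<2^{j+1}$. The factors with $u'\ne u$ are then constant. Applying Lemma 3 to $x^u$ and averaging gives the bound. ∎
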